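# Subexponential Non-negative Approximation of Bounded Low-Rank Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many components non-negative matrix factorization (NMF) needs to reproduce every entry of a low-rank matrix. Every matrix of rank $k$ with entries in $[0,1]$ is shown to have an NMF with any fixed entrywise error and $\exp(O(k^{2/3}))$ components, whatever its size. Some such matrices need $\exp(\Omega(\sqrt k))$ components at a small fixed error. For entries in $[1/2,1]$ we locate the limit of subexponential factorization: $\exp(o(k))$ components always suffice for error $\epsilon$ if and only if $\log(1/\epsilon)=o(k)$. The first upper bound is proved with an auxiliary function that trades entropy against second moments. It can also be read as a communication protocol, which shows that every Boolean function of approximate rank $k$ has public-coin randomized communication complexity $O(k^{2/3})$.

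## 1 Introduction

Principal components analysis, vector quantization and NMF all describe a data matrix as a product of two smaller ones. Lee and Seung [1] compared these methods through the constraints that each puts on its factors. Principal components may cancel one another, vector quantization assigns each data vector a single prototype, and NMF adds several parts together without cancellation.

The constraints have a price. Data described exactly by $k$ signed components can require exponentially many prototypes. Does forbidding cancellation already force this exponential cost? We show that it does not for bounded matrices at fixed accuracy, even when the accuracy is demanded of every entry.

## 2 Entrywise non-negative factorization

Write $\|A\|_{\max}=\max_{ij}|A_{ij}|$. Our subject is the following task.

> **Entrywise NMF.** For a non-negative $n\times m$ matrix $V$ and a tolerance $\epsilon$, find non-negative $W$ and $H$, of sizes $n\times r$ and $r\times m$ with $r$ small, that satisfy
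> $$\|V-WH\|_{\max}\le\epsilon. \tag{1}$$

The least possible $r$ is the approximate non-negative rank [2]. If $V$ has rank $k$ and entries in $[0,1]$, vector quantization with an $\epsilon$-net gives $r\le(3/\epsilon)^k$; see [3] for such nets. The matrix whose columns are all of $\{1/2,1\}^k$ needs $2^k$ prototypes when $\epsilon<1/4$. We know of no earlier general bound for Eq. (1) that is subexponential in $k$.

Exponential lower bounds are known for the related problem of approximating convex bodies by projections of polytopes [4]. These concern exact factorizations of slack matrices. As the examples in [5] show, such bounds need not survive entrywise perturbation.

The closest upper bounds come from communication complexity. A Boolean matrix of exact rank $k$ has a deterministic protocol with $O(\sqrt k)$ bits, by work of Lovett [6] and Sudakov and Tomon [7]. Their arguments use the fact that the low-rank matrix itself is Boolean. For approximate rank $k$, Gál and Syed [8] give $O(k)$ classical bits and $O(\sqrt k\log k)$ qubits. Chattopadhyay, Mande and Sherif [9] show that randomized protocols can need $\Omega(k^{1/4})$ bits. Andoni, Błasiok and Filtser [10] study the estimation of inner products for symmetric norms. The results below apply to arbitrary bounded real matrices, and hence to arbitrary norms.

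## 3 Cost functions

Let $A_+$ be the entrywise positive part of $A$. We distinguish two questions.

**Problem 1** *Find the least number $r(k,\epsilon)$ of components that suffices in Eq. (1) for every $V=A_+$, where $A$ is real, has rank at most $k$, and satisfies $\|A\|_{\max}\le1$.*

**Problem 2** *Find the least number $r_\delta(k,\epsilon)$ that suffices for every $V$ of rank at most $k$ with entries in $[\delta,1]$.*

The sizes $n$ and $m$ are unrestricted, and $r_\delta(k,\epsilon)\le r(k,\epsilon)$.

Problem 1 also covers data that are only approximately of low rank. If $\|A_+-WH\|_{\max}\le\epsilon$, then every non-negative $V$ satisfies

$$|V_{ij}-(WH)_{ij}|\le|V_{ij}-A_{ij}|+\epsilon. \tag{2}$$

Thus a single factorization matches the root mean square error of $A$ to within $\epsilon$, under every weighting of the entries.

The other cost function in [1] is the divergence $D(V\|U)=\sum_{ij}(V_{ij}\log(V_{ij}/U_{ij})-V_{ij}+U_{ij})$. Suppose $A\ge0$. Adding one constant component gives $U=WH+\epsilon$, whose entries lie between those of $A$ and $A+2\epsilon$. Hence $D(V\|U)\le D(V\|A)+2\epsilon nm$. Both comparisons require the low-rank approximant $A$ to be bounded.

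## 4 Bounds on the number of components

Logarithms are natural. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

**Theorem 1** *For $k\ge1$ and $0<\epsilon\le1$,*

$$\log r(k,\epsilon)\le C\left[(k/\epsilon)^{2/3}+\epsilon^{-2}\right]\log(2/\epsilon). \tag{3}$$

Much higher accuracy is available when the entries stay away from zero.

**Theorem 2** *Let $0<\delta\le1$ and $0<\epsilon\le1/2$. If $s=\delta^{-2}\log(2/\epsilon)$ is at most $k$, then*

$$\log r_\delta(k,\epsilon)\le Ck^{2/3}s^{1/3}\log^{2/3}(ek/s). \tag{4}$$

**Theorem 3** *For all sufficiently large $k$ and all $0<\epsilon\le10^{-5}$,*

$$\log r_{1/2}(k,\epsilon)\ge c\max\left\{\sqrt k,\ \min\{k,\log(1/\epsilon)\}\right\}. \tag{5}$$

Together, Theorems 2 and 3 give a sharp threshold. For any sequence $0<\epsilon_k\le1/2$,

$$\log r_{1/2}(k,\epsilon_k)=o(k)\quad\Longleftrightarrow\quad\log(1/\epsilon_k)=o(k).$$

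The proofs occupy Sections 6 and 7.

## 5 Factorizations versus protocols

Suppose one player knows a row index $i$ and another knows a column index $j$. They share random coins and exchange at most $b$ bits. The coins and the exchanged bits determine a non-negative output. For fixed coins, the output is constant on each of at most $2^b$ rectangles that partition the matrix, so it has an NMF with $2^b$ components. Averaging over the coins superposes these rectangles into overlapping parts.

We obtain Theorem 1 in this way from the following result.

**Theorem 4** *Let $A$ be real, with rank at most $k$ and $\|A\|_{\max}\le1$, and let $0<\epsilon\le1$. There is a public-coin protocol with at most $C[(k/\epsilon)^{2/3}+\epsilon^{-2}]$ bits whose output, for every $(i,j)$, is within $\epsilon$ of $A_{ij}$ with probability at least $3/4$.*

**Corollary** *If a Boolean matrix is entrywise within $1/3$ of a matrix of rank $k$, then its bounded-error public-coin communication complexity is $O(k^{2/3})$.*

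To see this, multiply the approximant by $3/4$, apply Theorem 4 with $\epsilon=1/10$, and then rescale and round the output.

After rounding to finite nets, Theorem 4 also estimates $x\cdot y$ when $x$ lies in the unit ball of any norm on $\mathbb R^k$ and $y$ lies in the dual ball. At $\epsilon=c/\sqrt k$ its bound has the optimal order, by the Gap-Hamming lower bound [11].

The exponent comes from balancing two costs. If the entries are inner products of vectors of squared length at most $\gamma$, a standard sketch estimates them with $O(\gamma^2/\epsilon^2)$ bits [12]. One can always take $\gamma=\sqrt k$, which gives a cost linear in $k$. We show that $O(k/\gamma+1)$ preliminary bits bring the squared lengths down to $O(\gamma)$ on most inputs, under any input distribution. The two costs agree at $\gamma=(k\epsilon^2)^{1/3}$.

## 6 Proofs of the upper bounds

We begin with two standard tools. The sampling step in the first is Newman's argument [13].

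**Lemma 1** *Let $0<\epsilon\le1$.*

*(a) A matrix $A$ of rank at most $k$ with $\|A\|_{\max}\le1$ is entrywise within $2\epsilon$ of a matrix formed by repeating the rows and columns of a submatrix with at most $(3/\epsilon)^k$ of each.*

*(b) Suppose a $b$-bit protocol has outputs in $[0,L]$. Its $n\times m$ matrix of expected outputs is entrywise within $\epsilon$ of an NMF with at most $2^b\lceil L^2\epsilon^{-2}\log(2nm)\rceil$ components.*

**Proof:** For (a), take a maximal $\epsilon$-separated set of rows in the maximum norm. Comparing volumes in the row space bounds its size by $(1+2/\epsilon)^k$. Then do the same for the columns. For (b), average the output matrices of $\lceil L^2\epsilon^{-2}\log(2nm)\rceil$ independent choices of the coins, and apply Hoeffding's inequality and a union bound. ∎

**Lemma 2** *Suppose $A_{ij}=x_i\cdot y_j$ with $|x_i|^2,|y_j|^2\le\gamma$. With $2\ell$ bits, the players can form an unbiased estimate $Z\in[-2\gamma,2\gamma]$ of $A_{ij}$ such that, for $t\ge0$,*

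$$\operatorname{Var}Z\le4\gamma^2/\ell,\qquad\Pr(Z\le A_{ij}-t)\le e^{-\ell t^2/(8\gamma^2)}. \tag{6}$$

**Proof:** Krivine's rounding [14] assigns jointly distributed signs $\xi_i,\zeta_j$ to vectors $u_i,v_j$ of length at most one, so that $u_i\cdot v_j=\kappa\,\mathbb E\xi_i\zeta_j$. Here $\kappa=\pi/(2\log(1+\sqrt2))<2$. Apply it to $x_i/\sqrt\gamma$ and $y_j/\sqrt\gamma$. The players announce their signs in $\ell$ independent draws and average the values $\kappa\gamma\xi_i\zeta_j$. The tail bound is Hoeffding's inequality. ∎

Now fix $A$ as in Theorem 4. Let $P$ be any probability distribution on its entries, with marginals $p$ and $q$. Define $F(P)$ to be the sum of the singular values of the matrix $(\sqrt{p_i}A_{ij}\sqrt{q_j})$. This matrix has Frobenius norm at most one, so $F(P)\le\sqrt k$.

Given vectors in $\mathbb R^k$ with $A_{ij}=x_i\cdot y_j$ on $\operatorname{supp}p\times\operatorname{supp}q$, put

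$$M_p=\sum_ip_ix_ix_i^T,\qquad N_q=\sum_jq_jy_jy_j^T.$$

The nonzero singular values that make up $F(P)$ are those of $M_p^{1/2}N_q^{1/2}$. The singular value decomposition supplies *balanced* vectors, for which $\operatorname{tr}M_p=\operatorname{tr}N_q=F(P)$. Our aim is therefore to make $F$ small.

The method is to split the matrix until further conditioning has little effect on the second moments. It is related in spirit to Eldan's entropy-efficient decompositions of measures [15].

For a distribution $p'$ supported within $\operatorname{supp}p$, define

$$\begin{aligned}\Delta_p(p')&=\operatorname{tr}M_p^{1/2}+\operatorname{tr}(M_p^{-1/2}M_{p'})-2\operatorname{tr}M_{p'}^{1/2}\\&=\|(M_{p'}^{1/2}-M_p^{1/2})M_p^{-1/4}\|_F^2.\end{aligned} \tag{7}$$

Inverses are taken on the range of $M_p$, which contains that of $M_{p'}$. The function $\Delta_p$ is non-negative. It is also convex, because $M\mapsto\operatorname{tr}M^{1/2}$ is concave.

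**Definition 1** *For $\lambda>0$, the marginal $p$ is $\lambda$-stable if every such $p'$ satisfies*

$$\Delta_p(p')\le\lambda\,(6+4D(p'\|p)). \tag{8}$$

*Stability of $q$ is defined in the same way using $N_q$.*

A *tree partition* is obtained by repeatedly splitting a rectangle in two, along its rows or along its columns. Its entropy is $\sum_RP(R)\log(1/P(R))$. We write $P_R$ for $P$ conditioned on $R$, and $M_R,N_R$ for the corresponding second moment matrices. Rectangles of probability zero are ignored.

**Lemma 3** *For every $\lambda>0$ there is a tree partition of entropy at most $(\operatorname{tr}M_p^{1/2}+\operatorname{tr}N_q^{1/2})/\lambda$ such that both marginals of every $P_R$ are $\lambda$-stable.*

**Proof:** Among the finitely many tree partitions, choose one that minimizes the auxiliary function

$$G=\sum_RP(R)\left[\operatorname{tr}M_R^{1/2}+\operatorname{tr}N_R^{1/2}+\lambda\log\frac1{P(R)}\right]. \tag{9}$$

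Comparison with the trivial partition gives the entropy bound.

Fix a rectangle, and let $p$ now denote its row marginal. Take a set $I$ of rows with mass $a=p(I)\in(0,1)$, and let $p_I$ be $p$ conditioned on $I$. Splitting along $I$ cannot increase the column term in Eq. (9), by concavity. Minimality of $G$ and Eq. (7) therefore give

$$a\Delta_p(p_I)+(1-a)\Delta_p(p_{I^c})\le2\lambda\left[a\log\frac1a+(1-a)\log\frac1{1-a}\right].$$

Since $(1-a)\log(1/(1-a))\le a$, we obtain

$$\Delta_p(p_I)\le2\lambda\,(1+\log(1/a)). \tag{10}$$

This also holds for $a=1$.

For a general $p'$, put $f=p'/p$, $I_t=\{f>t\}$ and $a(t)=p(I_t)$. Then $a(t)$ is a probability density on $(0,\infty)$, and $p'=\int a(t)p_{I_t}\,dt$. Its divergence from the density $(1+t)^{-2}$ is non-negative, so

$$\int a\log\frac1a\,dt\le2\int a(t)\log(1+t)\,dt\le2\,\mathbb E_p[f\log(1+f)]\le2D(p'\|p)+2.$$

Convexity of $\Delta_p$ and Eq. (10) now give Eq. (8). The same argument applies to columns. ∎

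The next lemma uses the boundedness of $A$. We write $\sigma_j$ for the $j$th largest singular value, taken to be zero beyond the rank.

**Lemma 4** *For any $p,q$ and $\theta>0$, there are distributions $p',q'$ with*

$$D(p'\|p)+D(q'\|q)\le2/\theta,\qquad\sigma_3(M_{p'}^{1/2}N_{q'}^{1/2})\le\theta. \tag{11}$$

**Proof:** Restrict to the supports of $p$ and $q$, and minimize

$$p'^TAq'+\theta D(p'\|p)+\theta D(q'\|q).$$

The minimum is at most $1$ and the first term is at least $-1$. This proves the first inequality.

The minimizer has positive coordinates, because $t\log t$ has derivative $-\infty$ at zero. Let $B=(\sqrt{p'_i}A_{ij}\sqrt{q'_j})$, and take unit vectors $u\perp\sqrt{p'}$ and $v\perp\sqrt{q'}$. Along the perturbation

$$p'_i+t\sqrt{p'_i}\,u_i,\qquad q'_j-t\sqrt{q'_j}\,v_j,$$

the second derivative of the objective at $t=0$ is $2\theta-2u^TBv$, and it must be non-negative. So $B$ has operator norm at most $\theta$ once $\sqrt{p'}$ and $\sqrt{q'}$ are projected out. These projections change $B$ by a matrix of rank at most two. ∎

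Lemma 4 says that an inexpensive reweighting makes the singular values small. Stability says that such a reweighting changes little. Hence the singular values must have been small already.

**Lemma 5** *If $p$ and $q$ are $\lambda$-stable and $\Gamma=\operatorname{tr}M_p+\operatorname{tr}N_q$, then*

$$F(P)\le12+800\,\lambda^{1/3}\Gamma^{1/2}k^{1/6}. \tag{12}$$

**Proof:** Assume $\Gamma>0$, and put $S=M_p^{1/2}N_q^{1/2}$. We use Weyl's inequalities in the forms

$$\sigma_{a+b}(X+Y)\le\sigma_a(X)+\sigma_b(Y),\qquad\sigma_{a+b}(XY)\le\sigma_a(X)\sigma_b(Y).$$

Fix $j\ge1$ and set

$$g=\Gamma/j,\qquad\eta=\left(\frac{14\lambda}{jg^{3/2}}\right)^{1/3},\qquad\theta=\eta g.$$

Both $\sigma_j(M_p)$ and $\sigma_j(N_q)$ are at most $g$. We claim that $\sigma_{13j}(S)\le4\theta$. If $\eta>1$, this follows from $\sigma_{2j}(S)\le g$. If $\theta>1$, it follows from $\sigma_1(S)\le1$.

Otherwise, take $p',q'$ from Lemma 4 and put $E=M_{p'}^{1/2}-M_p^{1/2}$ and $E'=N_{q'}^{1/2}-N_q^{1/2}$. Stability gives $\|EM_p^{-1/4}\|_F^2\le14\lambda/\theta$. Since $E=(EM_p^{-1/4})M_p^{1/4}$,

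$$\sigma_{2j}(E)\le\left(\frac{14\lambda}{\theta j}\right)^{1/2}g^{1/4}=\eta\sqrt g.$$

The same bound holds for $E'$. Now write

$$S=M_{p'}^{1/2}N_{q'}^{1/2}-EN_q^{1/2}-M_p^{1/2}E'-EE'.$$

Using the indices $3j,3j,3j,4j$ for the four terms, we find

$$\sigma_{13j}(S)\le\theta+2\eta g+\eta^2g\le4\theta.$$

This proves the claim, which reads $\sigma_{13j}(S)\le4(14\lambda)^{1/3}\Gamma^{1/2}j^{-5/6}$. Finally, $F(P)\le12+13\sum_{j\le k}\sigma_{13j}(S)$ and $\sum_{j\le k}j^{-5/6}\le6k^{1/6}$. ∎

**Lemma 6** *For every $P$ and $\gamma\ge192$, there is a tree partition of entropy at most $Ck/\gamma$ with $\sum_RP(R)F(P_R)\le\gamma$.*

**Proof:** First suppose $F=F(P)\ge48$. Choose balanced vectors, so that $\operatorname{tr}M_p^{1/2}+\operatorname{tr}N_q^{1/2}\le2\sqrt{kF}$. Apply Lemma 3 with

$$\lambda=c_0F^{3/2}k^{-1/2},\qquad c_0=(3200\sqrt2)^{-3}.$$

The resulting partition has entropy at most $2k/(c_0F)$. The average of $\operatorname{tr}M_R+\operatorname{tr}N_R$ over its rectangles is $2F$. Lemma 5 and Jensen's inequality give

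$$\sum_RP(R)F(P_R)\le12+F/4\le F/2. \tag{13}$$

We iterate this step, choosing new balanced vectors in each rectangle. Put $\gamma_t=(3/4)^t\sqrt k$. Initially the average of $F$ is at most $\gamma_0$. Suppose it is at most $\gamma_t$, where $\gamma_t>\gamma$. Apply the step to every rectangle with $F(P_R)>\gamma_t/4$. The new average is at most $\gamma_t/4+\gamma_t/2=\gamma_{t+1}$, and by the chain rule the entropy grows by at most $8k/(c_0\gamma_t)$.

Stop when $\gamma_t\le\gamma$. The entropy increments sum to at most $32k/(c_0\gamma)$. ∎

**Proof of Theorem 4:** Fix a distribution $P$ of inputs, and let $\gamma=\max\{192,(k\epsilon^2)^{1/3}\}$. Take the partition of Lemma 6, and call its entropy bound $h$. Keep the rectangles of mass at least $e^{-20h}$. There are at most $e^{20h}$ of them. By Markov's inequality, the others have total mass at most $1/20$.

The players can identify their kept rectangle, or learn that there is none, with $O(h+1)$ bits. This is the usual balancing of a protocol tree [13]. While at least two candidates remain, some node has between one third and two thirds of them below it, and two bits decide whether the input lies in that node's rectangle. Two further bits check the last candidate.

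In each kept rectangle, use balanced vectors. The expectation of $|x_i|^2+|y_j|^2$ over these rectangles is at most $2\gamma$. So, outside a further set of inputs of mass at most $1/20$, both squared lengths are at most $40\gamma$. The players check this with two bits. They then apply Lemma 2 with $\ell=\lceil80(40\gamma)^2/\epsilon^2\rceil$. By Chebyshev's inequality, its error exceeds $\epsilon$ with probability at most $1/20$.

The total failure probability under $P$ is less than $1/4$, and the number of bits is

$$O(k/\gamma+\gamma^2/\epsilon^2)=O\big((k/\epsilon)^{2/3}+\epsilon^{-2}\big).$$

Fixing the coins gives a deterministic protocol with the same guarantee under $P$. There are only finitely many possible sets of successful inputs, and $P$ was arbitrary. The minimax theorem therefore gives a mixture of protocols that succeeds on every input with probability at least $3/4$. ∎

**Proof of Theorem 1:** Pass to the submatrix of Lemma 1(a), at an error of $2\epsilon$. Run the protocol of Theorem 4 independently $O(\log(2/\epsilon))$ times and take the median. The result is within $\epsilon$ of $A_{ij}$ with probability at least $1-\epsilon$. After clipping to $[0,1]$, its expectation is within $2\epsilon$ of $(A_{ij})_+$.

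Lemma 1(b) converts this protocol to an NMF. It adds $\epsilon$ to the error and $O(\log(2k/\epsilon))$ to $\log r$. Repeating rows of $W$ and columns of $H$ restores the original size. Replacing $\epsilon$ by $\epsilon/5$ gives Eq. (3). ∎

For Theorem 2 we need a partition that works for every entry. At the cost of a logarithm, one is provided by Pisier's regular ellipsoids [16, Chapter 7]. We use his theorem in the following form.

> For $1/2<\alpha\le1$, every origin-symmetric convex body in $\mathbb R^k$ has an invertible linear image $K$ with the following property. For each integer $1\le b\le k$, both $K$ and its polar can be covered by $2^b$ Euclidean balls of radius $C(\alpha-1/2)^{-1/2}(k/b)^\alpha$.

**Lemma 7** *Let $A$ be as in Theorem 4, and let $1\le b\le k$ be an integer. The rows and the columns can each be divided into at most $2^b$ classes so that every resulting block satisfies the hypothesis of Lemma 2 with $\gamma=C(k/b)\log(ek/b)$.*

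**Proof:** Take a rank factorization $A_{ij}=x_i\cdot y_j$ and let $K=\operatorname{conv}\{\pm x_i\}$. If the rank is less than $k$, pad the vectors with zeros and take the product of $K$ with a cube. Every $y_j$ lies in the polar of $K$.

Apply Pisier's theorem with $\alpha=1/2+1/(2\log(ek/b))$, transforming the $y_j$ by the inverse transpose. The two coverings give classes of diameter at most $w$, where $w^2\le C(k/b)\log(ek/b)$. In a block, choose a row $i_0$ and a column $j_0$. Then

$$A_{ij}=(x_i-x_{i_0},\,A_{ij_0},\,1)\cdot(y_j-y_{j_0},\,1,\,A_{i_0j}-A_{i_0j_0}).$$

Both vectors have squared length at most $w^2+5$. ∎

Lemmas 2 and 7 alone would give Theorem 4 with an extra logarithmic factor. The auxiliary function in Eq. (9) is what removes it.

**Proof of Theorem 2:** Apply Lemma 1(a) with tolerance $\epsilon/4$. Put

$$\Lambda=k^{2/3}s^{1/3}\log^{2/3}(ek/s),\qquad b=\min\{k,\lceil\Lambda\rceil\},$$

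and take $\gamma$ from Lemma 7. Both $\Lambda$ and $b$ are at least $s$. If $b=\lceil\Lambda\rceil$, then

$$\gamma^2s\le Ck^2s\Lambda^{-2}\log^2(ek/s)=C\Lambda.$$

If $b=k$, then $\gamma$ is constant and again $\gamma^2s\le C\Lambda$.

The players announce their classes, apply Lemma 2 with $\ell=\lceil8\gamma^2s\rceil$, and output $Z_+$. This takes $O(\Lambda)$ bits. Since $Z$ is unbiased and $V_{ij}\ge\delta$,

$$0\le\mathbb EZ_+-V_{ij}\le\int_\delta^\infty e^{-st^2}dt\le\frac{e^{-s\delta^2}}{2s\delta}\le\frac\epsilon4.$$

Finally, apply Lemma 1(b) with $L=2\gamma$ and tolerance $\epsilon/4$. This adds $O(\log(2k/\epsilon))=O(\Lambda)$ to $\log r$. The three errors sum to at most $\epsilon$. ∎

## 7 Proof of the lower bound

The hard matrices are built from inner products of sampled Gaussian vectors. We will find a test function whose average against such a matrix is large, although its average over each rectangle is at most exponentially small.

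Let $\mu_\rho$ be the law of two standard Gaussian vectors $x,y\in\mathbb R^d$ with coordinatewise correlation $\rho$. Its density $\psi_\rho$ with respect to $\mu_0$ satisfies

$$\log\psi_\rho=-\frac d2\log(1-\rho^2)+\frac{2\rho\,x\cdot y-\rho^2(|x|^2+|y|^2)}{2(1-\rho^2)},\qquad\|\psi_\rho\|^2=(1-\rho^2)^{-d}. \tag{14}$$

Norms of functions in this section are Gaussian $L^2$ norms. If $f_j$ denotes the Hermite component of $f$ of degree $j$, Mehler's formula states that

$$\mathbb E_\rho f(x)g(y)=\sum_j\rho^j\langle f_j,g_j\rangle.$$

The first lemma is a variant of the correlation inequality of Chakrabarti and Regev [11]. We prove the form that we need.

**Lemma 8** *Let $R$ be a product of two measurable sets, with $\mu_0(R)=e^{-L}$, and let $\rho^2\le1/3$. Then*

$$\tfrac12\left[\mu_\rho(R)+\mu_{-\rho}(R)\right]\ge(1-3\rho^2L)\,\mu_0(R). \tag{15}$$

**Proof:** Let $f$ and $g$ be the optimal transport maps from the standard Gaussian to its conditional laws on the two sides of $R$. Write $u=f-\mathrm{id}$ and $v=g-\mathrm{id}$. Talagrand's inequality [17] bounds each squared transport distance by twice the divergence from the Gaussian. Hence $\|u\|^2+\|v\|^2\le2L$.

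Let $Q_\rho$ be the image of $\mu_\rho$ under $(f,g)$. It is supported on $R$, and $Q_0$ is $\mu_0$ conditioned on $R$. Therefore

$$-\log\mu_\rho(R)\le D(Q_\rho\|\mu_\rho)=D(Q_\rho\|Q_0)+L-\mathbb E_{Q_\rho}\log\psi_\rho.$$

Data processing gives $D(Q_\rho\|Q_0)\le-\frac d2\log(1-\rho^2)$. Add the resulting inequalities for $\rho$ and $-\rho$. By Eq. (14) and Mehler's formula,

$$-\log[\mu_\rho(R)\mu_{-\rho}(R)]\le2L+\frac{\rho^2}{1-\rho^2}\Big[\|f\|^2+\|g\|^2-2\sum_{j\text{ odd}}\rho^{j-1}\langle f_j,g_j\rangle\Big].$$

Degree one contributes $\|f_1-g_1\|^2=\|u_1-v_1\|^2$ to the bracket. In every other degree, $f_j=u_j$ and $g_j=v_j$. So the bracket is at most $2(\|u\|^2+\|v\|^2)\le4L$. The geometric mean of $\mu_{\pm\rho}(R)$ is thus at least $e^{-3\rho^2L}\mu_0(R)$, which implies Eq. (15). ∎

Draw independent standard Gaussian vectors $x_1,\dots,x_n,y_1,\dots,y_n$. For an $n\times n$ array $U$, let $\operatorname{av}(U)$ be the mean of its entries. A function $\phi(x,y)$ is identified with the array $\phi(x_i,y_j)$, and products inside $\operatorname{av}$ are entrywise. Define

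$$B(\phi)=\max_{a,b\in[0,1]^n}\frac1{n^2}\sum_{ij}a_ib_j\phi(x_i,y_j).$$

Suppose $U$ has an NMF with $r$ components and $\|U\|_{\max}\le L$. Each component then has entries at most $L$, so

$$\operatorname{av}(\phi U)\le rL\,B(\phi). \tag{16}$$

The next lemma is a one-sided $L^2$ version of cut norm sampling [18].

**Lemma 9** *For square-integrable $\phi$, with the supremum taken over product sets $R$,*

$$\mathbb EB(\phi)\le\sup_R\int_R\phi\,d\mu_0+\frac{4\|\phi\|}{\sqrt n},\qquad\operatorname{Var}\operatorname{av}(\phi)\le\frac{2\|\phi\|^2}n. \tag{17}$$

**Proof:** Put $f_a(y)=n^{-1}\sum_ia_i\phi(x_i,y)$, so that $B(\phi)=\max_an^{-1}\sum_jf_a(y_j)_+$. By symmetrization and the contraction principle [19], replacing the average over $j$ by a Gaussian expectation costs at most

$$2\,\mathbb E\max_a\frac1n\sum_j\xi_jf_a(y_j)\le\frac2n\sum_i\mathbb E\Big|\frac1n\sum_j\xi_j\phi(x_i,y_j)\Big|\le\frac{2\|\phi\|}{\sqrt n}.$$

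Here the $\xi_j$ are independent random signs. The remaining quantity is

$$\max_a\mathbb E_yf_a(y)_+=\sup_S\frac1n\sum_i\big(\mathbb E_y\,\phi(x_i,y)1_S(y)\big)_+.$$

The same argument replaces the average over $i$ by an expectation, at a cost of at most $2\,\mathbb E|n^{-1}\sum_i\xi_i\phi(x_i,y)|\le2\|\phi\|/\sqrt n$. What is left is the supremum in Eq. (17).

The variance bound holds because entries in different rows and different columns are independent. ∎

**Proof of Theorem 3:** Write $t=x\cdot y$ and $t_{ij}=x_i\cdot y_j$. The identity $\mathbb E_0e^{\theta t}=(1-\theta^2)^{-d/2}$ gives

$$\mu_0(|t|>T)\le2e^{-T^2/(4d)}\qquad(0\le T\le d). \tag{18}$$

There are two constructions. In both, $d$ is large, and "with high probability" means with probability tending to one as $d\to\infty$.

*Fixed accuracy.* Take $d=k-1$ and

$$n=\lceil e^{4\sqrt d}\rceil,\quad T=6d^{3/4},\quad\rho=d^{-1/4},\quad\eta=\frac1{648},\quad\phi=1-\eta-\frac{\psi_\rho+\psi_{-\rho}}2.$$

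By Eq. (18), all $|t_{ij}|\le T$ with high probability. Let $V$ consist of the two blocks $(3+t_{ij}/T)/4$ and $(3-t_{ij}/T)/4$, side by side. It has rank at most $k$ and entries in $[1/2,1]$. The entrywise product of the two blocks is the array of the function

$$z=\frac{9-\min\{t^2/T^2,1\}}{16}.$$

In probability, $t/T$ tends to $0$ under $\mu_0$ and to $\pm1/6$ under $\mu_{\pm\rho}$. Hence

$$\mathbb E_0\,\phi z\longrightarrow\frac{1/36-9\eta}{16}=\frac1{1152}.$$

Also $\|\phi\|\le2e^{\sqrt d}$ and $\mathbb E_0|\phi|\le2$. By the variance bound in Lemma 9, with high probability

$$\operatorname{av}(\phi z)\ge1/1200,\qquad\operatorname{av}(|\phi|)\le3.$$

Lemma 8 shows that $\int_R\phi\,d\mu_0\le0$ whenever $\mu_0(R)\ge e^{-\eta\sqrt d/3}$. For smaller rectangles the integral is at most $\mu_0(R)$. By Lemma 9 and Markov's inequality, $B(\phi)\le e^{-c\sqrt d}$ with high probability. Fix a sample with all these properties.

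Suppose $WH$ has $r$ components and is within $\epsilon\le10^{-5}$ of $V$. The entrywise product $U$ of its two blocks has an NMF with $r^2$ components. Its entries are at most $2$ and lie within $3\epsilon$ of $z$. Equation (16) gives

$$\frac1{2400}\le\frac1{1200}-9\epsilon\le\operatorname{av}(\phi U)\le2r^2e^{-c\sqrt d}.$$

Thus $\log r\ge c\sqrt k$.

*High accuracy.* It remains to treat $\log(1/\epsilon)>\sqrt k$. Take

$$d=\min\{k-1,\lfloor\log(1/\epsilon)\rfloor\},\qquad n=\lceil e^{d/1000}\rceil,\qquad T=d/10.$$

Let $V$ be the array of the function $(3+t/T)/4$. It has rank at most $k$, and by Eq. (18) its entries lie in $[1/2,1]$ with high probability.

Let $h_\nu$ be the orthonormal Hermite polynomials, indexed by multi-indices $\nu$. Define

$$\phi(x,y)=-\sum_{|\nu|\le J}(-1/2)^{|\nu|}h_\nu(x)h_\nu(y),\qquad J=\lfloor\beta d\rfloor.$$

Choose the absolute constant $\beta>0$ small enough that $\|\phi\|^2\le\binom{d+J}J\le e^{d/2000}$. By Mehler's formula, every rectangle satisfies

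$$\int_R\phi\,d\mu_0\le-\mu_{-1/2}(R)+2^{-J}\le2^{-J}.$$

Lemma 9 therefore gives $B(\phi)\le e^{-cd}$ with high probability.

Only degrees zero and one contribute to $\mathbb E_0\,\phi V$, so

$$\mathbb E_0\,\phi V=-\frac14\Big(3-\frac d{2T}\Big)=\frac12.$$

Multiplication by one coordinate has norm at most $2\sqrt{J+1}$ on polynomials of degree at most $J$. Hence $\|t\phi\|\le4d(J+1)\|\phi\|$, and Lemma 9 gives $\operatorname{av}(\phi V)\ge0.4$ with high probability. By Markov's inequality, $\operatorname{av}(|\phi|)\le e^{d/2}$ with high probability as well.

Fix such a sample. Since $\epsilon\le e^{-d}$, any NMF with $r$ components that is within $\epsilon$ of $V$ satisfies

$$\frac13\le0.4-e^{-d/2}\le\operatorname{av}(\phi\,(WH))\le2re^{-cd}.$$

Thus $\log r\ge cd$, which completes the proof of Eq. (5). ∎

## 8 Discussion

On bounded data of rank $k$ and at fixed entrywise accuracy, vector quantization can need exponentially many prototypes, while NMF always has a representation of subexponential size. For entries in $[1/2,1]$, this advantage persists in the worst case exactly as long as the required error is $e^{-o(k)}$.

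We have not determined the exponent at fixed accuracy. For fixed $\epsilon\le10^{-5}$, our bounds place $\log r(k,\epsilon)$ between constant multiples of $k^{1/2}$ and $k^{2/3}$. Likewise, the corollary falls short of a square-root bound for randomized communication in terms of approximate rank. The theorems establish the existence of factorizations. They do not bound the time needed to find them, or assert that the multiplicative updates of [1] reach them.
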